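# $\mathcal{HC}$-Search Consistency: A Short Hardness Proof via Satisfiability

Claude

*Autonomous unpublished manuscript*

## Abstract

$\mathcal{HC}$-Search is a structured prediction framework in which a heuristic $\mathcal H$ steers a search through candidate outputs and a cost function $\mathcal C$ picks one of them. Doppa, Fern, and Tadepalli (2014) proved that fitting linear $\mathcal H$ and $\mathcal C$ to training data is NP-hard, even when every heuristic leads greedy search to a correct output. Their reduction starts from the Minimum Disagreement problem and builds a mistake counter into the search space. We give a direct reduction from 3-SAT that uses two nodes per literal occurrence and no counter. The heuristic chooses a literal from each clause, and the signs of the cost weights form a truth assignment. Like the original, the reduction needs only one training example with one zero-loss output.

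## 1. Introduction

We study the complexity of training a search-based structured predictor. Such a predictor has two jobs. A part-of-speech tagger, for example, must first find promising tag sequences and then choose among them. The $\mathcal{HC}$-Search framework of Doppa et al. (2014) assigns the first job to a learned heuristic $\mathcal H$ and the second to a learned cost function $\mathcal C$.

Learning to guide a search is already hard in general (Xu, Fern, & Yoon, 2009), so one might hope that training becomes easy once guidance is no longer an issue. The main theorem of Doppa et al. rules this out. Deciding whether some linear pair $(\mathcal H,\mathcal C)$ has zero training loss remains NP-hard when no heuristic can miss the correct output.

In this paper, we derive that theorem from one observation. If the correct output has feature vector $0$, then a linear cost function cannot prefer it to both a candidate with features $v$ and a candidate with features $-v$. Opposite vectors therefore behave like complementary literals, and a successful search must reach the correct output without collecting such a pair.

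### 1.1 Summary of Contributions

This paper makes two contributions: 1) We give a short proof of the full hardness theorem, whose only external ingredient is the NP-hardness of 3-SAT; 2) We show that on the resulting instances either function is easy to fit once the other is fixed, so the difficulty lies in choosing them together.

Section 2 defines the problem and contains the entire proof of the theorem. Section 3 examines the interaction between the two functions. Sections 4 and 5 cover related work and further questions.

## 2. $\mathcal{HC}$-Search Consistency

We begin with the definitions, then state the theorem and prove it.

### 2.1 Problem Setup

Each training example comes with a *search space*, a directed graph with a designated initial node. A node $u$ represents a possible output and has a feature vector $\Phi(u)$ and a loss $L(u)\ge 0$. The heuristic and cost functions are linear:
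$$\mathcal H(u)=w_{\mathcal H}\cdot\Phi(u),\qquad \mathcal C(u)=w_{\mathcal C}\cdot\Phi(u).$$

*Greedy search* starts at the initial node. In each step it generates all successors of the current node and moves to one of least $\mathcal H$-value, with ties broken by any rule. It halts after a given number $\tau$ of steps or at a node without successors. The *candidates* are the initial node and all generated nodes. $\mathcal{HC}$-Search returns a candidate of least $\mathcal C$-value.

The pair $(w_{\mathcal H},w_{\mathcal C})$ *achieves zero loss* on an example if every least-cost candidate has loss zero. The *$\mathcal{HC}$-Search Consistency Problem* asks whether some pair achieves zero loss on all examples of a given training set.

Thus a correct output must strictly beat the incorrect candidates, as in the ranking constraints of Doppa et al. (2014, Sections 2.3 and 3.3). If ties counted as successes, $w_{\mathcal C}=0$ would trivially solve every instance covered by the theorem. Appendix A treats the alternative convention of allowing ties and forbidding the zero vector.

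### 2.2 Learning Complexity

We use the NP-hardness of 3-SAT (Cook, 1971; Karp, 1972). In this problem we are given clauses $K_1,\dots,K_m$, each consisting of one to three literals over Boolean variables $z_1,\dots,z_n$. We must decide whether some assignment makes at least one literal of every clause true.

Our search space has one stage per clause, in which the heuristic chooses a literal. Since greedy search generates all successors of a node, we place each literal behind a *gate*. This keeps the unchosen literals out of the candidate set.

**Theorem 1** (Doppa et al., 2014). *With greedy search and linear $\mathcal H$ and $\mathcal C$, the $\mathcal{HC}$-Search Consistency Problem is NP-hard, even on instances in which every heuristic generates a zero-loss output.*

*Proof.* Take an instance of 3-SAT. Let $e_0,e_1,\dots,e_n$ be the standard basis of $\mathbb R^{n+1}$, and encode literals by $v(z_i)=e_i$ and $v(\neg z_i)=-e_i$. We build one training example. Its search space has an initial node $r$, a target $t$, and two nodes $g_{j,\ell}$ and $p_{j,\ell}$ for each clause $K_j$ and each literal $\ell\in K_j$ (see Figure 1).

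| Node | Features | Loss | Successors |
|---|---|---|---|
| initial node $r$ | $e_0$ | 1 | the gates of $K_1$ |
| gate $g_{j,\ell}$ | $e_0-v(\ell)$ | 1 | $p_{j,\ell}$ |
| literal node $p_{j,\ell}$ | $v(\ell)$ | 1 | the gates of $K_{j+1}$, or $t$ if $j=m$ |
| target $t$ | $0$ | 0 | none |

Set $\tau=2m+1$. The space has at most $6m+2$ nodes and can be written down in polynomial time. Under any heuristic, the search visits one gate and one literal node per clause and then reaches $t$. Hence every heuristic generates a zero-loss output. Since $\mathcal C(t)=0$, a pair achieves zero loss exactly when all other candidates have positive cost.

Suppose that $(w_{\mathcal H},w_{\mathcal C})$ achieves zero loss. Make $z_i$ true if $w_{\mathcal C}\cdot e_i>0$ and false otherwise. For each clause $K_j$, the search visits some $p_{j,\ell}$ with $\ell\in K_j$. Its cost $w_{\mathcal C}\cdot v(\ell)$ is positive, so $\ell$ is true. The assignment therefore satisfies every clause.

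Conversely, take a satisfying assignment. Let $w_0=2$, let $w_i=1$ if $z_i$ is true and $w_i=-1$ otherwise, and use $w_{\mathcal H}=w_{\mathcal C}=w$. A gate scores $2-w\cdot v(\ell)$, which is $1$ if $\ell$ is true and $3$ if $\ell$ is false. Every clause has a true literal, so the search enters only gates of true literals. Consequently every generated literal node has cost $1$. The gates have cost $1$ or $3$, and $r$ has cost $2$. All these costs are positive, so the pair achieves zero loss. □

```
        +-> [e0-e1] -> (e1) -+   +-> [e0+e1] -> (-e1) -+
 r: e0 -+                    +->-+                     +-> t: 0
        +-> [e0-e2] -> (e2) -+   +-> [e0+e2] -> (-e2) -+
```

Figure 1: The search space for $(z_1\vee z_2)\wedge(\neg z_1\vee\neg z_2)$, with nodes labeled by their features. Gates are in brackets and literal nodes in parentheses. All four paths reach $t$, but only the two that avoid opposite vectors admit a successful cost function.

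The hard instances have branching factor at most three. Their feature vectors, which $\mathcal H$ and $\mathcal C$ share, have entries in $\{-1,0,1\}$ with at most two nonzero. The proof also applies unchanged if only visited nodes count as candidates, or if cost ties go to the earliest generated node.

## 3. Interaction of the Heuristic and Cost Functions

Doppa et al. interpret their theorem as evidence that the dependence between $\mathcal H$ and $\mathcal C$ is a source of hardness. For our instances this interpretation can be made precise, because fixing either function leaves only a simple test. This section is not needed for Theorem 1.

**Proposition 1.** *Consider an instance constructed in Theorem 1, with a fixed rule for breaking heuristic ties.*

1. *A given $w_{\mathcal H}$ belongs to a zero-loss pair if and only if the literals that it chooses include no complementary pair.*
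2. *A given $w_{\mathcal C}$ belongs to a zero-loss pair if and only if $(w_{\mathcal C},w_{\mathcal C})$ achieves zero loss.*

*Proof.* For the first part, nodes of complementary literals have opposite costs, which cannot both be positive. If there is no complementary pair, some assignment makes all the chosen literals true. The corresponding vector $w$ from the proof of Theorem 1 then gives positive cost to every candidate other than $t$.

For the second part, suppose that $(w_{\mathcal H},w_{\mathcal C})$ achieves zero loss. The initial node and all gates are candidates in every run, so their costs are positive. Each clause also contains a literal with $w_{\mathcal C}\cdot v(\ell)>0$. When used as the heuristic, $w_{\mathcal C}$ chooses in each clause a literal maximizing $w_{\mathcal C}\cdot v(\ell)$. The literal nodes that it generates therefore have positive cost, and $(w_{\mathcal C},w_{\mathcal C})$ achieves zero loss. The converse is immediate. □

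By the second part, the same instances also show NP-hardness when a single function must serve as both heuristic and cost, which Doppa et al. call $\mathcal C$-Search.

## 4. Comparison to Related Work

The closest work is the original proof (Doppa et al., 2014, Appendix B), which is the only earlier proof of Theorem 1 known to us. It reduces from Minimum Disagreement (Höffgen, Simon, & Van Horn, 1995), which asks for a linear classifier that errs on at most $k$ of $N$ vectors. We retain three of its ideas: all paths end at one zero-loss node with zero features, a selection node precedes each node that constrains the cost, and an extra coordinate keeps the selection nodes from being returned.

The rest of that construction serves to select a set of mistakes and enforce the budget $k$. Its nodes come in five types besides the target, and each records an example index and a mistake count, giving $O(Nk)$ nodes. Separate paths handle an exhausted budget. A further block of $N$ features lets the heuristic steer, and one must check that paths correspond to mistake sets and that a linear heuristic can realize each path. In contrast, 3-SAT has no budget, so the counter and the separate paths disappear. The steering features and the realization argument disappear as well, since the satisfying assignment itself guides the search. Our proof also does not depend on the hardness of another learning problem.

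Using one layer per clause, so that a path chooses a literal from each, is a classical device. It appears in the hardness proof for paths avoiding forbidden pairs (Gabow, Maheshwari, & Osterweil, 1976). There the forbidden pairs are listed in the input, whereas here they arise from the linearity of $\mathcal C$. Encoding literals as signed unit vectors is also standard. The requirement that a halfspace contain at least one vector from each of several sets arises in multiple-instance learning, where finding a consistent halfspace is NP-complete (Diochnos, Sloan, & Turán, 2012). We use these ideas without invoking any of the associated theorems.

Xu et al. (2009) identify tractable and intractable cases of learning linear ranking functions for beam search. Their hardness results concern whether the search can be guided to a target. Under the restriction in Theorem 1, the answer to that question is always yes.

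## 5. Summary and Future Work

We proved the hardness of $\mathcal{HC}$-Search consistency by a direct reduction from 3-SAT, in which the heuristic chooses literals and the cost function certifies that they are compatible. Both this reduction and the original one design the search space and loss freely. A natural next step is to study the problem for the spaces used in practice, such as flipbit and limited discrepancy spaces with Hamming loss.

## Appendix A. Hardness When Cost Ties Are Allowed

The proof of Doppa et al. writes its cost constraints as weak inequalities. These become nontrivial once $w_{\mathcal C}=0$ is excluded, and a small change to our construction covers this reading too.

**Proposition 2.** *Theorem 1 remains true if success is defined to mean that $w_{\mathcal C}\ne0$ and some least-cost candidate has loss zero.*

*Proof.* Add the clause $z_i\vee\neg z_i$ for every $i$, which does not affect satisfiability. Build the search space as before, but set $\Phi(t)=e_0/4$. Every heuristic still reaches $t$. Given a satisfying assignment, the earlier vector $w$ gives $t$ cost $1/2$ and every other candidate cost at least $1$.

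Conversely, suppose that $t$ is a least-cost candidate under $w=w_{\mathcal C}\ne0$. Comparison with $r$ gives $w_0\ge w_0/4$, so $w_0\ge0$. If $w_0=0$, comparison with the two gates of $z_i\vee\neg z_i$ gives $-w_i\ge0$ and $w_i\ge0$ for every $i$, contradicting $w\ne0$. Hence $w_0>0$, and every visited literal node satisfies $w\cdot v(\ell)\ge w_0/4>0$. Making $z_i$ true exactly when $w_i>0$ therefore satisfies every clause. □

## References

Cook, S. A. (1971). The Complexity of Theorem-Proving Procedures. In *Proceedings of the ACM Symposium on Theory of Computing (STOC)*, pp. 151–158.

Diochnos, D. I., Sloan, R. H., & Turán, G. (2012). On Multiple-Instance Learning of Halfspaces. *Information Processing Letters*, *112*(23), 933–936.

Doppa, J. R., Fern, A., & Tadepalli, P. (2014). HC-Search: A Learning Framework for Search-based Structured Prediction. *Journal of Artificial Intelligence Research (JAIR)*, *50*, 369–407.

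Gabow, H. N., Maheshwari, S. N., & Osterweil, L. J. (1976). On Two Problems in the Generation of Program Test Paths. *IEEE Transactions on Software Engineering*, *SE-2*(3), 227–231.

Höffgen, K.-U., Simon, H.-U., & Van Horn, K. S. (1995). Robust Trainability of Single Neurons. *Journal of Computer and System Sciences*, *50*(1), 114–125.

Karp, R. M. (1972). Reducibility among Combinatorial Problems. In *Complexity of Computer Computations*, pp. 85–103. Plenum Press.

Xu, Y., Fern, A., & Yoon, S. (2009). Learning Linear Ranking Functions for Beam Search with Application to Planning. *Journal of Machine Learning Research (JMLR)*, *10*, 1571–1610.
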